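\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath,mathrsfs,fullpage,parskip,hyperref}

\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Polarization in iterated MFG]{Polarization along potential-minimizing equilibria of iterated Mean Field Games on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a mean field game on the line, played repeatedly, in which a move from $x$ to $y$ costs $|x-y|^2/2t$ and players attract one another through a kernel of range one. Graber, Matter, Morales and North predicted that a sufficiently spread out population breaks into many small clusters. We prove this for long horizons $t$, when the equilibria played are minimizers of the potential of the game. If no unit interval initially holds more than a fraction $q$ of the players, then the population converges to separated clusters, each of mass at most $C(1/t+tq^2)$. The estimate also holds when players anticipate future rounds with a discount factor below one, and $C$ depends only on this factor and the kernel. In particular, for any fixed $\tau>0$, the uniform population on $[0,L]$ with $t=\tau L$ ends in a number of clusters comparable to $L$. For myopic players and $C^2$ kernels with a nondegenerate minimum, we show that the estimate is sharp up to the constant, that the prediction fails for short horizons, and that the uniform population ends in exactly equal, evenly spaced clusters when $\tau$ and $L/\tau$ are large.
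\end{abstract}

\keywords{mean field games, bounded confidence, polarization, minimizing movements}

\maketitle

\section{Introduction}

Mean field games model Nash equilibria among a continuum of players who feel one another only through their distribution \cite{LL}. The theory is most complete when players dislike crowds. Graber, Matter, Morales and North \cite{GMMN} proposed a simple game with the opposite incentive. A player holding the opinion $x\in\R$ chooses a new opinion $y$ so as to minimize
\begin{equation}\label{eq:cost}
\frac{|x-y|^2}{2t}+G(y,m),\qquad G(y,m)=\int\varphi(y-z)\,dm(z),
\end{equation}
where $m$ is the distribution of the new opinions, $t$ is the time horizon, and $\varphi\le0$ is an attractive kernel of compact support. The outcome of one round is the starting point of the next, which produces a sequence $m_0,m_1,m_2,\dots$ The central prediction of \cite{GMMN} is \emph{polarization}: a population that starts out widely spread, relative to the range of $\varphi$, should end in many small groups, even though all its members want to be in a large one. That paper supports the prediction by simulations, and it proves local stability of well separated clusters for finitely many players and a short horizon. The purpose of the present study is to find out when the prediction is true.

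The difficulty is to bound the number of clusters from below. Convergence to \emph{some} clustered state is known for closely related symmetric models of opinion dynamics \cite{BHT2,CFT,HO}, and stationarity of limit points has been proved for a class of potential mean field games on the torus \cite{Hofer}. Such results allow the limit to be a consensus, and over infinitely many rounds a chain of weak attractions can move mass arbitrarily far. The same obstacle is well known in the bounded confidence model of Hegselmann and Krause \cite{HK}, where simulations from uniform data on $[0,L]$ produce a number of clusters proportional to $L$ \cite{BHT1}. For that model, Wedin and Hegarty \cite{WH} construct a particular regular profile that avoids consensus. Wedin \cite{Wedin} proves consensus for many equally spaced agents when $L\le 5.2$ or $L$ is near $6$, and he notes that consensus for every $L$ had not been ruled out. The preprint \cite{DEG} addresses the mean spacing of clusters for stationary random populations on $\R$, which are already broken into finite pieces at time zero. We know of no result, for any of these models, that derives polarization from the sole assumption that the population is spread out.

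For a long horizon the equilibrium is not unique, so one has to be selected. The game has the potential
\begin{equation}\label{eq:potential}
\mathcal J(m,m')=\frac1{2t}W_2^2(m,m')+\frac12\iint\varphi(y-z)\,dm'(y)\,dm'(z),
\end{equation}
and we select its minimizers. This is the usual variational construction of equilibria \cite{LL,BlC}, and its iteration is the minimizing movement scheme \cite{JKO} for the interaction energy. In other classes of potential games, minimizers are known to be selected by vanishing common noise \cite{CD} and by limits of finite games \cite{DJS}; here we take the selection as part of the model. For a short horizon it gives exactly the dynamical system of \cite{GMMN}. We also allow players to look ahead to later rounds with a discount factor $\beta\in[0,1)$, the myopic case being $\beta=0$. We call the resulting sequences \emph{minimizing plays} (Definition \ref{def:play}).

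Take the range of $\varphi$ as the unit of length, and measure how concentrated a population is by
\[
Q(m)=\sup_{x\in\R}m([x,x+1]).
\]
Our results, all on the line and under Assumption \ref{ass} below, are the following.
\begin{enumerate}
\item The main result (Theorem \ref{thm:main}) is that every minimizing play converges to separated clusters and satisfies
\begin{equation}\label{eq:main}
Q(m_k)\le C\Big(\frac1t+t\,Q(m_0)^2\Big),\qquad 1\le k\le\infty,
\end{equation}
where $C$ depends only on $\varphi$ and $\beta$. Thus every population with $Q(m_0)\le1/t$ ends in at least $t/(2C)$ clusters. The uniform population on $[0,L]$ with $t=\tau L$ ends in a number of clusters comparable to $L$, however small the fixed number $\tau>0$ is (Corollary \ref{cor:count}).
\item Let $\beta=0$, $\varphi\in C^2(\R)$ and $\varphi''(0)>0$. Then both terms in \eqref{eq:main} are sharp. Moreover, for the short horizons considered in \cite{GMMN}, there are arbitrarily spread out populations that reach consensus (Theorem \ref{thm:sharp}). So the prediction needs a long horizon.
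\item Let $\beta=0$, and let $\varphi$ be $C^2$ near $0$ with $\varphi''(0)>0$. If $\tau=t/L$ and $L/\tau$ are large, then every minimizing play from the uniform population on $[0,L]$ ends in clusters of exactly equal mass, evenly spaced at a distance $(6+o(1))\tau$ (Theorem \ref{thm:crystal}).
\end{enumerate}

The mechanism behind \eqref{eq:main} is strategic. Once enough players are close together, anyone nearby prefers joining them to lingering at the edge of their range. They form what we will call a \emph{party}, a tight group surrounded by empty space. No attraction can be transmitted across this space, and a party never splits. Hence a party acts as an anchor: the total force that ever passes through one of its members is controlled by the mass that the party absorbs. Assembling a very large cluster from a spread out population would require more force than this.

We finish the introduction with our notation and assumptions. In Section \ref{sec:plays} we show that minimizing plays are equilibria and study joint deviations by groups of players. Section \ref{sec:asymptotic} contains the proof of the main result. Section \ref{sec:examples} treats sharpness and the location of the clusters, and Section \ref{sec:conclusion} discusses what remains open.

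\subsection{Notation and assumptions}

We write $\mathscr P_2(\R)$ for the Borel probability measures with finite second moment and $W_2$ for the quadratic Wasserstein distance. The Lebesgue measure of a set $S$ is $|S|$, and $\osc_S X=\sup_SX-\inf_SX$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The kernel $\varphi:\R\to\R$ is continuous and even, $\varphi(0)=-1$, and $\varphi=0$ on $[1,\infty)$. On $(0,1)$ it is $C^1$ with $\varphi'>0$. We set $w=-\varphi$.
\end{assumption}

A kernel of range $r$ and depth $h$ is brought to this form by measuring length in units of $r$ and replacing $t$ by $th/r^2$. The assumption covers the bump function used in \cite{GMMN}. It also covers $\varphi(x)=-(1-x^2)_+$, whose gradient flow is, up to a change of time scale, the bounded confidence model of \cite{BHT2}.

\begin{definition}\label{def:play}
Let $t>0$ and $\beta\in[0,1)$. A sequence $(m_k)_{k\ge0}$ in $\mathscr P_2(\R)$ is a \emph{minimizing play} if, for every $k\ge1$, the tail $(m_j)_{j\ge k}$ minimizes
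\[
\sum_{j\ge k}\beta^{j-k}\mathcal J(m_{j-1},m_j)
\]
with $m_{k-1}$ held fixed. Here $0^0=1$, so for $\beta=0$ this means that $m_k$ minimizes $\mathcal J(m_{k-1},\cdot)$.
\end{definition}

\section{Minimizing plays}\label{sec:plays}

In this section we first check that minimizing plays exist and that every player behaves optimally along them. We then derive an inequality for coalitions, which shows that crowded places are isolated.

\subsection{Existence and the equilibrium property}

\begin{proposition}
For every $m_0\in\mathscr P_2(\R)$ there is a minimizing play starting at $m_0$.
\end{proposition}

\begin{proof}
Bounded sets for $W_2$ are tight and $W_2$ is weakly lower semicontinuous, while the interaction term in \eqref{eq:potential} is bounded and weakly continuous. So $\mathcal J(m,\cdot)$ has a minimizer, which settles the case $\beta=0$. For $\beta>0$, take a minimizing sequence for the sum with $k=1$. Its $j$th component is bounded in $W_2$ for each $j$. A diagonal argument, Fatou's lemma and dominated convergence give a minimizer. Each of its tails is again a minimizer, since improving a tail would improve the whole sum.
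\end{proof}

From now on we fix a minimizing play. We label the players by $s\in(0,t)$ in the order of their opinions. That is, $X_k:(0,t)\to\R$ is the nondecreasing, left-continuous function that pushes Lebesgue measure forward to $t\,m_k$. A set $S$ of labels thus represents the fraction $|S|/t$ of the population. For $k\ge1$ and $Y\in L^2(0,t)$ put
\[
V_k=X_k-X_{k-1},\qquad U_k(y)=\int_0^tw(y-X_k(s))\,ds,\qquad B(Y)=\frac12\int_0^t\!\!\int_0^tw(Y(s)-Y(s'))\,ds\,ds'.
\]
The monotone coupling is optimal for $W_2$ on the line \cite[Chapter 2]{San}. Multiplying \eqref{eq:potential} by $t^2$, we see that $(X_j)_{j\ge k}$ minimizes
\begin{equation}\label{eq:lag}
\sum_{j\ge k}\beta^{j-k}\Big(\frac12\|Y_j-Y_{j-1}\|^2-B(Y_j)\Big),\qquad Y_{k-1}=X_{k-1},
\end{equation}
among \emph{all} sequences in $L^2(0,t)$, whether or not their terms are monotone. Varying $Y_k$ alone shows that
\begin{equation}\label{eq:oneround}
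X_k\ \text{ minimizes }\ \frac{1+\beta}2\|Y-\bar X_k\|^2-B(Y),\qquad\text{where }\ \bar X_k=\frac{X_{k-1}+\beta X_{k+1}}{1+\beta}.
\end{equation}
We also define
\begin{equation}\label{eq:MD}
M=\sup_{k\ge1}\,\sup_{y\in\R}\,t\,m_k([y-1,y+1]),\qquad D=\Big(\frac{2M}{1-\beta}\Big)^{1/2}.
\end{equation}
Note that $0\le U_k\le M\le t$. The main theorem will be a bound on $M$.

Since $U_j=-tG(\cdot,m_j)$, the discounted sum of the costs \eqref{eq:cost} paid by player $s$ who follows the path $z=(z_j)_{j\ge k}$ from round $k$ on is $c_k(s,z)/t$, where
\[
c_k(s,z)=\sum_{j\ge k}\beta^{j-k}\Big(\frac12|z_j-z_{j-1}|^2-U_j(z_j)\Big),\qquad z_{k-1}:=X_{k-1}(s).
\]
We write $\xi_s=(X_j(s))_{j\ge k}$ for the path that this player actually follows.

\begin{proposition}\label{prop:nash}
For all $k\ge1$ and $s\in(0,t)$, the path $\xi_s$ minimizes $c_k(s,\cdot)$, and
\begin{equation}\label{eq:step}
\frac12V_k(s)^2\le\sum_{j\ge k}\beta^{j-k}U_j(X_j(s)).
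\end{equation}
In particular $|V_k|\le D$.
\end{proposition}

\begin{proof}
\textbf{Step 1:} Let $S$ be a measurable set of labels. For $j\ge k$ let $Y_j=X_{k-1}$ on $S$ and $Y_j=X_j$ elsewhere. Since $w\ge0$, we have $B(Y_j)\ge B(X_j)-\int_SU_j(X_j)$. Minimality in \eqref{eq:lag} gives \eqref{eq:step} integrated over $S$. So \eqref{eq:step} holds almost everywhere, and by left continuity everywhere.

\textbf{Step 2:} Let $z$ be a path of finite cost, and now let $Y_j=z_j$ on $S$ and $Y_j=X_j$ elsewhere. Expanding $B$ gives
\[
B(Y_j)-B(X_j)=\int_S\big(U_j(z_j)-U_j(X_j(s))\big)\,ds+\frac12\Delta_j,
\]
where
\[
\Delta_j=\int_S\int_S\Big(1-w(z_j-X_j(s))-w(z_j-X_j(s'))+w(X_j(s)-X_j(s'))\Big)\,ds\,ds'.
\]
By minimality,
\begin{equation}\label{eq:coalition}
\int_S\big(c_k(s,z)-c_k(s,\xi_s)\big)\,ds\ge\frac12\sum_{j\ge k}\beta^{j-k}\Delta_j.
\end{equation}
We have $\Delta_j\ge-|S|^2$. The integrand on the left is left-continuous in $s$, because the series defining $c_k(s,\xi_s)$ converges uniformly by Step 1. Taking $S=(s-b,s)$, dividing by $b$ and letting $b\downarrow0$, we get $c_k(s,z)\ge c_k(s,\xi_s)$.
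\end{proof}

Thus a minimizing play is a Nash equilibrium. When $\beta=0$ and the one-round equilibrium is unique, it is the sequence studied in \cite{GMMN}.

\subsection{Coalitions}

The proof above discarded the right side of \eqref{eq:coalition}, which is the gain that a coalition makes by moving together. We now keep it. Competitors that move mass from one part of the support to another are a familiar tool for minimizers of interaction energies; cf.~\cite{BCLR,CFP}.

\begin{lemma}\label{lem:exchange}
Let $k\ge1$, $p\in(0,t)$ and $0<\eta\le1$. If $S$ is a nonempty measurable set of labels on which $|X_k(s)-X_k(p)|\ge\eta$, then
\[
(1-w(\eta))\,|S|\le4\sup_{s\in S}\,|X_{k-1}(s)-X_{k-1}(p)|\,|X_k(s)-X_k(p)|.
\]
\end{lemma}

\begin{proof}
It is enough to prove the inequality with $2$ in place of $4$ when $S$ lies on one side of $p$. We apply \eqref{eq:coalition} with $z=\xi_p$, so that the players in $S$ copy $p$.

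Let $s,s'\in S$, with $s'$ at least as far from $p$ as $s$. By monotonicity, $|X_j(s)-X_j(s')|\le|X_j(p)-X_j(s')|$. So the integrand in $\Delta_j$ is at least $1-w(X_j(p)-X_j(s))$. It follows that $\Delta_j\ge0$ for every $j$, and that $\Delta_k\ge(1-w(\eta))|S|^2$.

On the other hand, $c_k(p,\xi_s)\ge c_k(p,\xi_p)$ by Proposition \ref{prop:nash}, and $c_k(s,z)$ depends on $s$ only through the first move. Hence
\begin{align*}
c_k(s,\xi_p)-c_k(s,\xi_s)&\le c_k(s,\xi_p)-c_k(s,\xi_s)+c_k(p,\xi_s)-c_k(p,\xi_p)\\
&=(X_{k-1}(s)-X_{k-1}(p))\,(X_k(s)-X_k(p)).
\end{align*}
Inserting both estimates in \eqref{eq:coalition} finishes the proof.
\end{proof}

In particular atoms are never split, so a minimizing play that starts from an empirical measure consists of empirical measures.

\begin{definition}
Let $0<\delta\le1/2$ and $k\ge1$. A nonempty open interval $I\subset(0,t)$ is a \emph{$\delta$-group} of round $k$ if $\osc_IX_k\le\delta$ and $|X_k(s)-X_k(s')|\ge3/2$ whenever $s\in I$ and $s'\in(0,t)\setminus\bar I$.
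\end{definition}

Two $\delta$-groups of the same round are either equal or disjoint.

\begin{lemma}\label{lem:isolation}
For every $\delta\in(0,1/2]$ there is $A_\delta>0$, depending only on $\delta$ and $\varphi$, with the following property. If $k\ge1$ and $S$ is a measurable set of labels with $|S|\ge A_\delta$ and $\osc_SX_k\le2$, then $S\subset\bar I$ for some $\delta$-group $I$ of round $k$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} We may assume $\beta=0$. Indeed, by \eqref{eq:oneround} the function $s\mapsto X_k((1+\beta)s)$ is the first round of a minimizing play with discount factor $0$ and horizon $t/(1+\beta)$, started from $s\mapsto\bar X_k((1+\beta)s)$. This change of labels divides $|S|$ by at most $2$. So the general case follows by doubling $A_\delta$.

\textbf{Step 2:} Cover $X_k(S)$ by four intervals of length $1/2$. One of them receives at least a quarter of $S$, so there is $s_0\in S$ such that
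\[
u:=U_k(y_0)\ge w(1/2)\,|S|/4,\qquad y_0:=X_k(s_0).
\]
By \eqref{eq:step}, $|V_k(s_0)|\le\sqrt{2u}$. Since $y_0$ is optimal for player $s_0$, for every $y\in\R$ we have
\begin{equation}\label{eq:harnack}
U_k(y)\le u+\tfrac12|y-X_{k-1}(s_0)|^2-\tfrac12|y_0-X_{k-1}(s_0)|^2\le\tfrac12\big(\sqrt{2u}+|y-y_0|\big)^2.
\end{equation}
Let $\Sigma=\{s:|X_k(s)-y_0|\le2\}$. This is an interval containing $S$, and $|\Sigma|\ge u$. By \eqref{eq:step} and \eqref{eq:harnack}, $|V_k|\le\sqrt{2u}+2$ on $\Sigma$. Therefore $\osc_\Sigma X_k\le4$ and $\osc_\Sigma X_{k-1}\le8+2\sqrt{2u}$.

\textbf{Step 3:} For every $p\in\Sigma$, Lemma \ref{lem:exchange} now gives
\[
\big|\{s\in\Sigma:|X_k(s)-X_k(p)|\ge\delta/2\}\big|\le\frac{16\,(8+2\sqrt{2u})}{1-w(\delta/2)}.
\]
If $A_\delta$, and hence $u$, is large enough, the right side is less than $u/2\le|\Sigma|/2$. Then for any $p,p'\in\Sigma$ some player of $\Sigma$ is within $\delta/2$ of both $X_k(p)$ and $X_k(p')$. So $\osc_\Sigma X_k\le\delta$. The players in $\Sigma$ are thus within $1/2$ of $y_0$, and all others are farther than $2$ from $y_0$. The interior of $\Sigma$ is the required $\delta$-group.
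\end{proof}

\section{Asymptotic behavior of minimizing plays}\label{sec:asymptotic}

We now follow a minimizing play through all its rounds. The basic quantity is
\[
T_k(s)=\int_0^s(V_k-\beta V_{k+1})=(1+\beta)\int_0^s(X_k-\bar X_k),\qquad 0\le s\le t,\quad k\ge1.
\]
For a smooth kernel, the first order condition in \eqref{eq:oneround} identifies $T_k(s)$ as the total attraction in round $k$ between the players to the left of $s$ and those to the right. We call it the \emph{tension} at $s$.

\subsection{Convergence to clusters}

Let $h(y,y')=\varphi'(|y-y'|)\,|\arctan y-\arctan y'|$ if $0<|y-y'|<1$, and $h(y,y')=0$ otherwise. This function is nonnegative and lower semicontinuous.

\begin{lemma}\label{lem:tension}
For every $k\ge1$ the following hold.
\begin{enumerate}
\item $T_k$ vanishes at $0$, at $t$, and wherever $X_k$ has a jump larger than $1$. In particular it vanishes at the endpoints of every $\delta$-group of round $k$.
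\item $T_k\ge0$ on $[0,t]$.
\item $\displaystyle\frac12\int_0^t\!\!\int_0^th(X_k(s),X_k(s'))\,ds\,ds'\le-\int_0^t(V_k-\beta V_{k+1})\arctan X_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:oneround}, every bounded measurable $g$ satisfies
\begin{equation}\label{eq:variation}
\int_0^t(V_k-\beta V_{k+1})\,g\ge\limsup_{\varepsilon\downarrow0}\frac{B(X_k+\varepsilon g)-B(X_k)}\varepsilon.
\end{equation}
If $s$ is as in (1) and $g=\pm\mathbf 1_{(0,s)}$, then $B(X_k+\varepsilon g)=B(X_k)$ for small $\varepsilon$. This proves (1).

Next let $g=f(X_k)$, where $f$ is bounded, Lipschitz and nonincreasing. For small $\varepsilon$ the map $y\mapsto y+\varepsilon f(y)$ does not increase any distance. So the integrand of $B$ does not decrease, and the right side of \eqref{eq:variation} is nonnegative. With $f=-\arctan$, Fatou's lemma gives (3).

Finally, fix $s\in(0,t)$ and put $y=X_k(s)$. Letting $f$ tend to the indicator functions of $(-\infty,y)$ and $(-\infty,y]$, we find that $T_k\ge0$ at both endpoints of the (possibly degenerate) interval $\{X_k=y\}$. On this interval $T_k'=(1+\beta)(y-\bar X_k)$ is nonincreasing, so $T_k$ is concave there. Hence $T_k(s)\ge0$.
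\end{proof}

The next proposition adapts the convergence arguments of \cite{BHT2,CFT,HO} to our game.

\begin{proposition}\label{prop:convergence}
The functions $X_k$ converge almost everywhere, and $m_k$ converges weakly to a probability measure $m_\infty=\sum_ia_i\delta_{z_i}$ with $|z_i-z_j|\ge1$ for $i\ne j$. All the $m_k$, as well as $m_\infty$, are supported in the closed convex hull of the support of $m_0$.
\end{proposition}

\begin{proof}
Since $|V_j|\le D$, a telescoping sum gives $\int_0^sV_k=\sum_{j\ge k}\beta^{j-k}T_j(s)$. By Lemma \ref{lem:tension}, the convex functions $s\mapsto\int_0^sX_k$ therefore increase with $k$ and have the same values at $0$ and $t$. Comparing slopes at these endpoints gives the assertion about supports. The functions lie below their common chord, so they converge to a finite convex function. Their derivatives $X_k$ then converge almost everywhere to some $X_\infty$, and $m_k\to m_\infty$ weakly.

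It follows that $V_k\to0$ boundedly and almost everywhere. By Lemma \ref{lem:tension}(3) and Fatou's lemma, $\iint h\,dm_\infty\,dm_\infty=0$. So the open set $\{0<|y-y'|<1\}$ has measure zero for $m_\infty\otimes m_\infty$, and distinct points in the support of $m_\infty$ are at least $1$ apart.
\end{proof}

We call the atoms of $m_\infty$ the \emph{clusters} of the play.

\subsection{The size of the clusters}\label{sec:size}

Fix $\delta\in(0,1/2]$. With $D$ as in \eqref{eq:MD} and $A_\delta$ as in Lemma \ref{lem:isolation}, set
\begin{equation}\label{eq:RA}
R=1+\frac{2D}{1-\beta},\qquad A=A_\delta+2t\,Q(m_0)+8\delta R.
\end{equation}
These numbers depend on the quantity $M$ that we want to estimate. This does no harm, since we already know that $M$ is finite.

\begin{definition}
A \emph{party} of round $k\ge1$ is a $\delta$-group $I$ of that round with $|I|\ge A$. By convention, round $0$ has no parties.
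\end{definition}

We first show that players outside the parties are spread out, and that parties never split.

\begin{lemma}\label{lem:spread}
Let $k\ge0$. If a nonempty open interval $S$ of labels meets no party of round $k$, then $\osc_SX_k\ge|S|/A-1$.
\end{lemma}

\begin{proof}
Let $S'\subset S$ be an open interval of length $A$. We claim that $\osc_{S'}X_k>1$. For $k=0$ this holds because $A>t\,Q(m_0)$. For $k\ge1$, if it failed, Lemma \ref{lem:isolation} would place $S'$ inside a party. Now $S$ contains $\lfloor|S|/A\rfloor$ disjoint intervals of this kind, and $X_k$ is monotone.
\end{proof}

\begin{lemma}\label{lem:nested}
Every party of round $k$ is contained in a party of round $k+1$.
\end{lemma}

\begin{proof}
Let $I$ be a party of round $k$. Then $\osc_IX_k\le\delta$ and $\osc_IX_{k+1}\le\delta+2D\le R$. For every $p\in I$, Lemma \ref{lem:exchange} with $\eta=1$ gives
\[
\big|\{s\in I:|X_{k+1}(s)-X_{k+1}(p)|\ge1\}\big|\le4\delta R<A/2\le|I|/2.
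\]
So for any $p,p'\in I$ some player of $I$ is within distance $1$ of both $X_{k+1}(p)$ and $X_{k+1}(p')$. Thus $\osc_IX_{k+1}\le2$, and Lemma \ref{lem:isolation} applies to $I$ in round $k+1$.
\end{proof}

We come to the key estimate. Given a party, we pick a player near its middle who joined a party as early as possible. We then compute in two ways the total tension that has passed through this player since joining.

\begin{proposition}\label{prop:anchor}
Every party $I$, in any round, satisfies $|I|\le40AR$.
\end{proposition}

\begin{proof}
\textbf{Step 1:} For $i\ge0$ define
\[
P_i=X_i-\frac\beta{1-\beta}V_{i+1},\qquad\Psi_i(s)=\int_0^sP_i.
\]
(For myopic players, $P_i=X_i$.) Then $\Psi_i-\Psi_{i-1}=T_i/(1-\beta)$. By Lemma \ref{lem:tension},
\begin{equation}\label{eq:Psi}
\Psi_i\ge\Psi_{i-1},\quad\text{with equality at the endpoints of every party of round }i.
\end{equation}
Moreover $|P_i-X_i|\le R/2$. Since $P_{i-1}=X_i-V_i/(1-\beta)$, we also have
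\begin{equation}\label{eq:oscP}
\osc_JP_{i-1}\le\delta+\frac{2D}{1-\beta}\le R\quad\text{for every party $J$ of round }i.
\end{equation}

Let $I=(s_-,s_+)$ be a party of round $k$, let $a=|I|$, and let $S$ be the open middle third of $I$. Let $j\in\{1,\dots,k\}$ be the first round in which $S$ meets a party. Choose such a party $I_j$ and a label $p\in S\cap I_j$. By Lemma \ref{lem:nested} there are parties $I_j\subset I_{j+1}\subset\dots\subset I_k$ of the successive rounds. Since $I_k$ and $I$ both contain $p$, they are equal.

For $j\le i\le k$, let $\ell_i$ be the affine function that agrees with $\Psi_i$ at the endpoints of $I_i$. By \eqref{eq:Psi} it also agrees with $\Psi_{i-1}$ there.

\textbf{Step 2:} We claim that
\begin{equation}\label{eq:upper}
\ell_k(p)-\Psi_{j-1}(p)\le Ra.
\end{equation}
The slope of $\ell_j$ is the mean of $P_{j-1}$ over $I_j$. By \eqref{eq:oscP}, the function $\ell_j-\Psi_{j-1}$ is $R$-Lipschitz on $\bar I_j$. It vanishes at the endpoints, so
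\[
\ell_j(p)-\Psi_{j-1}(p)\le R\,|I_j|.
\]
Now let $j<i\le k$. The slope of $\ell_{i-1}$ is the mean of $P_{i-1}$ over $I_{i-1}\subset I_i$. By \eqref{eq:oscP}, the function $\Psi_{i-1}-\ell_{i-1}$ is $R$-Lipschitz on $\bar I_i$, and it vanishes at the endpoints of $I_{i-1}$. So at each endpoint of $I_i$,
\[
\ell_i-\ell_{i-1}=\Psi_{i-1}-\ell_{i-1}\le R\,\big(|I_i|-|I_{i-1}|\big).
\]
As $\ell_i-\ell_{i-1}$ is affine, it obeys the same bound at $p$. These bounds telescope to \eqref{eq:upper}, regardless of the number of rounds between $j$ and $k$.

\textbf{Step 3:} By \eqref{eq:Psi}, $\ell_k(s_\pm)=\Psi_k(s_\pm)\ge\Psi_{j-1}(s_\pm)$. Therefore
\begin{align*}
\ell_k(p)-\Psi_{j-1}(p)&\ge\frac{s_+-p}a\,\Psi_{j-1}(s_-)+\frac{p-s_-}a\,\Psi_{j-1}(s_+)-\Psi_{j-1}(p)\\
&=\frac1a\int_{s_-}^p\int_p^{s_+}\big(P_{j-1}(s')-P_{j-1}(s)\big)\,ds'\,ds\\
&\ge\frac1a\int_{s_-}^p\int_p^{s_+}\big(X_{j-1}(s')-X_{j-1}(s)\big)\,ds'\,ds-\frac{Ra}4.
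\end{align*}
The last integrand is nonnegative. When $s$ is in the first third of $I$ and $s'$ is in the last third, it is at least $\osc_SX_{j-1}$. By the choice of $j$, the interval $S$ meets no party of round $j-1$. So Lemma \ref{lem:spread} and \eqref{eq:upper} give
\[
Ra\ge\frac a9\Big(\frac a{3A}-1\Big)-\frac{Ra}4.
\]
Since $R\ge1$, this implies $a\le3A(1+45R/4)\le40AR$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\varphi$ satisfy Assumption \ref{ass} and let $\beta\in[0,1)$. There is a constant $C$, depending only on $\varphi$ and $\beta$, with the following property. For every $t>0$ and $m_0\in\mathscr P_2(\R)$, every minimizing play from $m_0$ converges weakly to a measure $m_\infty$ made of clusters at least $1$ apart, and
\[
Q(m_k)\le C\Big(\frac1t+t\,Q(m_0)^2\Big)\qquad\text{for all }1\le k\le\infty.
\]
\end{theorem}

\begin{proof}
Convergence is Proposition \ref{prop:convergence}. Let $k\ge1$ and $y\in\R$, and consider the labels $s$ with $|X_k(s)-y|\le1$. By Lemma \ref{lem:isolation}, either they have measure less than $A$ or they lie in the closure of a party. So Proposition \ref{prop:anchor} and \eqref{eq:RA} give
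\begin{equation}\label{eq:closing}
M\le40AR=40\big(A_\delta+2t\,Q(m_0)\big)R+320\,\delta R^2.
\end{equation}
Put $\kappa=4(1-\beta)^{-3/2}$ and choose $\delta=1/(640\kappa^2)$. If $M\ge1$, then $R\le\kappa\sqrt M$ by \eqref{eq:MD}, and the last term in \eqref{eq:closing} is at most $M/2$. In every case, then,
\[
M\le1+(80\kappa)^2\big(A_\delta+2t\,Q(m_0)\big)^2\le C\big(1+t^2Q(m_0)^2\big).
\]
Finally, $Q(m_k)\le M/t$ for finite $k\ge1$. The same bound holds for the weak limit $m_\infty$, because a closed unit interval lies in an open interval of length $2$.
\end{proof}

\begin{corollary}\label{cor:count}
Let $C$ be the constant in Theorem \ref{thm:main}, and consider any minimizing play.
\begin{enumerate}
\item If $Q(m_0)\le1/t$, then every cluster has mass at most $2C/t$.
\item If $m_0$ is uniform on $[0,L]$, with $L\ge1$ and $t=\tau L$, then the number $n$ of clusters satisfies
\[
\frac L{C(\tau+1/\tau)}\le n\le L+1.
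\]
\end{enumerate}
\end{corollary}

\begin{proof}
Every cluster has mass at most $Q(m_\infty)$. In (2) we have $Q(m_0)=1/L$, and the clusters lie in $[0,L]$ and are at least $1$ apart.
\end{proof}

The scaling $t=\tau L$ in (2) is the same as giving the population unit density and playing with the fixed horizon $\tau$. It keeps the local interaction unchanged as the interval grows.

\section{Sharpness and location of the clusters}\label{sec:examples}

In this section the players are myopic, that is, $\beta=0$.

\subsection{Sharpness of the estimate}

To produce spread out populations that form a large cluster, we run the game backward from a state near consensus.

\begin{theorem}\label{thm:sharp}
Let $\beta=0$, $\varphi\in C^2(\R)$ and $\varphi''(0)>0$. Put $\lambda=\max(-\varphi'')>0$, and let $q\in(0,1]$.
\begin{enumerate}
\item If $t<1/\lambda$, there is an empirical measure $m_0$ with $Q(m_0)\le q$ whose unique minimizing play converges to a single Dirac mass.
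\item For every $t>0$ there is a compactly supported $m_0$ with $Q(m_0)\le q$ such that every minimizing play from $m_0$ has a cluster of mass at least $c\min\{1,\,1/t+tq^2\}$. Here $c>0$ depends only on $\varphi$.
\end{enumerate}
\end{theorem}

The range $t<1/\lambda$ contains all the horizons allowed in \cite[Theorem 2.1]{GMMN}.

\begin{proof}
\textbf{Step 1:} For any $t$, a minimizing play satisfies the first order condition
\begin{equation}\label{eq:foc}
X_{k-1}(s)=X_k(s)+\int_0^t\varphi'(X_k(s)-X_k(s'))\,ds'.
\end{equation}
The second derivative of $Y\mapsto\frac12\|Y-X_{k-1}\|^2-B(Y)$ in a direction $g$ is at least $(1-t\lambda)\|g\|^2$. So if $t<1/\lambda$, as we assume in Steps 1 and 2, the minimizer is the unique solution of \eqref{eq:foc}.

For $y=(y_1,\dots,y_n)$ with $y_1<\dots<y_n$, define
\[
F(y)_i=y_i+\frac tn\sum_{l=1}^n\varphi'(y_i-y_l).
\]
By the mean value theorem, $F$ multiplies the gap $y_{i+1}-y_i$ by
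\begin{equation}\label{eq:factor}
1+\frac tn\sum_{l=1}^n\varphi''(\zeta-y_l)\in\big[1-t\lambda,\ 1+t\|\varphi''\|_\infty\big]
\end{equation}
for some $\zeta\in(y_i,y_{i+1})$. So $F(y)$ is again strictly increasing. By \eqref{eq:foc}, one round of the game takes the empirical measure of $F(y)$ to that of $y$.

\textbf{Step 2:} Choose $y^0$ with $y^0_n-y^0_1<1$ and let $y^{j+1}=F(y^j)$. By Proposition \ref{prop:convergence}, the play that starts at $y^0$ converges to a Dirac mass. Hence so does the play that starts at any $y^j$.

If $y_{i+1}-y_i\ge1$, then $F(y)_i\ge y_i$ and $F(y)_{i+1}\le y_{i+1}$, so this gap does not grow. With \eqref{eq:factor}, it follows that all gaps of all the $y^j$ are at most $1+t\|\varphi''\|_\infty$. Since $F$ preserves the mean, the sequence $(y^j)$ is bounded. Next,
\[
\sum_{i\le i_0}\big(F(y)_i-y_i\big)=\frac tn\sum_{i\le i_0<l}\varphi'(y_i-y_l),
\]
and every term on the right is nonpositive. So the partial sums of $y^j$ decrease with $j$, and $y^j$ converges to some $y^\infty$ for which all these terms vanish. Any two coordinates of $y^\infty$ are therefore equal or at least $1$ apart.

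Suppose that $y^\infty_i=y^\infty_{i+1}$. Since $\varphi''(0)>0$ and $\varphi''=0$ outside $(-1,1)$, the factor \eqref{eq:factor} for this gap tends to a limit larger than $1$. This is impossible for a sequence of positive gaps tending to $0$. So for large $j$ all gaps of $y^j$ exceed $1/2$, and its empirical measure has $Q\le2/n$. Taking $n\ge2/q$ proves (1).

\textbf{Step 3:} Let $t_0=1/(2\lambda)$. We construct a cluster of mass at least $\min\{1,t_0/t\}$. For $t\le t_0$ this is (1). For $t>t_0$, place the labels in $(0,t_0)$ as in the example just constructed for the horizon $t_0$. Spread the remaining labels uniformly over a long interval to their right, so that $Q(m_0)\le q$ and $X_0$ has a jump larger than $1+2\sqrt{2t}$ at $t_0$.

If $X_{k-1}$ has such a jump, then $X_k$ has a jump larger than $1$, because $|V_k|\le\sqrt{2t}$. By Lemma \ref{lem:tension}, the nonnegative function $T_k(s)=\int_0^sV_k$ vanishes at $t_0$. So $V_k(t_0-)\le0\le V_k(t_0+)$, and the jump has not decreased. By induction the two parts of the population never interact. On $(0,t_0)$, equation \eqref{eq:foc} is thus the equation for the horizon $t_0$, and these players end in one cluster.

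\textbf{Step 4:} Now let $m_0$ be uniform on $[0,L]$ with $L=1/q$. Compare $m_1$ with $n$ equal atoms placed at the midpoints of $n$ equal subintervals, where $n=\lceil L^2/(6t)\rceil$. We get
\[
\frac12\iint\varphi(y-z)\,dm_1\,dm_1\le\mathcal J(m_0,m_1)\le\frac{L^2}{24tn^2}-\frac1{2n}\le-\frac1{4n}.
\]
Comparing $m_k$ with $m_{k-1}$ shows that the interaction energy is nonincreasing in $k$. So the masses of the clusters satisfy
\[
\max_ia_i\ge\sum_ia_i^2=\iint w(y-z)\,dm_\infty\,dm_\infty\ge\frac1{2n}\ge\frac14\min\{1,6tq^2\}.
\]
The better of the examples in Steps 3 and 4 proves (2).
\end{proof}

\subsection{The uniform population}

In \cite[Section 5.1]{GMMN} it is argued heuristically that a very long horizon should produce clusters of equal size. We prove a statement of this kind for the iterated game in the range $L\ll t\ll L^2$. The reduction to an energy per cell follows a common pattern in proofs of periodicity; cf.~\cite{Muller,BPT}.

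\begin{theorem}\label{thm:crystal}
Let $\beta=0$, and let $\varphi$ be $C^2$ near $0$ with $\varphi''(0)>0$. For every $\varepsilon>0$ there is $\tau_0$ with the following property. If $t=\tau L$ with $\tau\ge\tau_0$ and $L/\tau\ge\tau_0$, then every minimizing play from the uniform measure on $[0,L]$ converges to
\[
m_\infty=\frac1n\sum_{i=1}^n\delta_{(i-1/2)L/n}
\]
for some integer $n$ with $|L/n-6\tau|\le\varepsilon\tau$.
\end{theorem}

\begin{proof}
The symbols $o(\cdot)$ and $O(\cdot)$ refer to the limit $\min\{\tau,L/\tau\}\to\infty$. We have $X_0(s)=s/\tau$ and $t\,Q(m_0)=\tau$. Fix $\delta\le1/2$ such that $w(\delta)\ge0.9$ and $\varphi''\ge c_0>0$ on $[-\delta,\delta]$, and define parties with this $\delta$ as in Section \ref{sec:size}. Theorem \ref{thm:main} gives $M=O(\tau^2)$, so $A=O(\tau)$.

\textbf{Step 1:} For $a>0$, let $e(a)$ be the least value of
\[
\frac12\int_0^a|Y(s)-s/\tau|^2\,ds-\frac12\int_0^a\!\!\int_0^aw(Y(s)-Y(s'))\,ds\,ds'
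\]
among functions $Y$ of essential oscillation at most $\delta$. The optimal mean of $Y$ is $a/(2\tau)$. Writing $Y(a\sigma)=a/(2\tau)+Z(\sigma)$, we get $e(a)=a^3/(24\tau^2)+a^2g(1/a)$, where
\[
g(\theta)=\min_Z\Big\{\frac\theta2\|Z\|^2-\frac1\tau\int_0^1\sigma Z(\sigma)\,d\sigma+\frac12\int_0^1\!\!\int_0^1\varphi(Z(\sigma)-Z(\sigma'))\,d\sigma\,d\sigma'\Big\}.
\]
Here $Z$ ranges over the closed convex set of functions in $L^2(0,1)$ with mean zero and essential oscillation at most $\delta$. On this set $\|Z\|\le1$ and the functional is $c_0$-strongly convex. So it has a unique minimizer $Z_\theta$, and $\|Z_\theta-Z_{\theta'}\|\le|\theta-\theta'|/c_0$. Hence $g'(\theta)=\frac12\|Z_\theta\|^2$ is bounded and Lipschitz, uniformly in $\tau$. Also $-\frac12-\frac1\tau\le g\le-\frac12$. It follows that $e'$ is locally Lipschitz, and that with $x=a/\tau^2$,
\[
\frac{e(a)}a=\tau^2\Big(\frac{(x-6)^2}{24}-\frac32+O\Big(\frac x\tau\Big)\Big)\quad\text{for }a>0,\qquad e''(a)=\frac x4-1+O\Big(\frac1\tau\Big)\quad\text{for a.e. }a\ge\tau.
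\]

Let $a_*$ minimize $e(a)/a$, and call the minimum $-\gamma$. Then $a_*=(6+o(1))\tau^2$ and $\gamma=(\frac32+o(1))\tau^2$. Put $f(a)=e(a)+\gamma a\ge0$ and $\Gamma=[5\tau^2,7\tau^2]$. For large $\tau$,
\begin{equation}\label{eq:f}
f(a_*)=f'(a_*)=0,\qquad\tfrac15\le f''\le1\ \text{ a.e. on }\Gamma,\qquad f(a)\ge\frac{\tau^2a}{50}\ \text{ for }a\notin\Gamma.
\end{equation}

\textbf{Step 2:} We determine the parties of round $1$. Let $E=\frac12\|X_1-X_0\|^2-B(X_1)$. Suppose that $t=\sum_lb_l$ with finitely many $b_l>0$. Cut $(0,t)$ into intervals of these lengths, and use a translate of the optimizer from Step 1 on each. Interactions between different intervals only lower the cost, so $E\le\sum_le(b_l)$.

Let $\alpha_1,\dots,\alpha_n$ be the lengths of the parties of round $1$. By Lemma \ref{lem:isolation}, $U_1(X_1(s))<A$ unless $s$ is in the closure of a party. Since $B(X_1)=\frac12\int_0^tU_1(X_1)$, and a party interacts only with itself,
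\[
E\ge\sum_ie(\alpha_i)-\frac A2\Big(t-\sum_i\alpha_i\Big).
\]
Put $v=t-\sum_{\alpha_i\in\Gamma}\alpha_i$. Adding $\gamma t$ to both bounds on $E$, and using \eqref{eq:f} and $A=O(\tau)$, we obtain
\begin{equation}\label{eq:cells}
\sum_{\alpha_i\in\Gamma}f(\alpha_i)+\frac{\tau^2v}{50}\le\sum_lf(b_l).
\end{equation}

We use \eqref{eq:cells} three times. First take $n'=\lfloor t/a_*\rfloor$ equal parts. Since $t/\tau^2=L/\tau$, we have $n'\to\infty$, and the right side is at most $a_*^2/(2n')=o(\tau^4)$. So $v=o(\tau^2)$, and every $\alpha_i\in\Gamma$ equals $a_*+o(\tau^2)$. There is at least one such $\alpha_i$, because $v<t$. Second, take for the $b_l$ the numbers $\alpha_i\in\Gamma$, with $v$ added to one of them. This gives $\tau^2v/50\le o(\tau^2)\,v$, so $v=0$. Third, take $n$ equal parts. Strict convexity of $f$ on $\Gamma$ forces all the $\alpha_i$ to equal $a:=t/n$.

Thus the parties of round $1$ are $I_i=((i-1)a,ia)$ for $1\le i\le n$, and $a=(6+o(1))\tau^2$. By Lemma \ref{lem:tension}(1), the mean of $X_1$ over $I_i$ equals that of $X_0$, which is $z_i=(i-\frac12)a/\tau=(i-\frac12)L/n$.

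\textbf{Step 3:} Let $k\ge2$, and suppose that the parties of round $k-1$ are the $I_i$, with means $z_i$. By Lemma \ref{lem:nested}, each $I_i$ lies in a party of round $k$. So each party $I$ of round $k$ is, up to endpoints, a union of $j\ge1$ consecutive $I_i$. Compare $X_k$ with the function equal to $X_{k-1}$ on $I$ and to $X_k$ elsewhere. Since $I$ does not interact with the other players in round $k$, minimality gives
\[
\int_IV_k^2\le(ja)^2-j\,w(\delta)a^2\le ja^2(j-0.9).
\]
On $I$, the function $X_k$ is within $\delta$ of a constant, while $X_{k-1}$ is within $\delta$ of $z_i$ on each $I_i$. If $j\ge2$, it follows that
\[
\int_IV_k^2\ge\bigg(\Big(\frac{a^3}{\tau^2}\cdot\frac{j^3-j}{12}\Big)^{1/2}-2\delta(ja)^{1/2}\bigg)^2=(1+o(1))\,ja^2\,\frac{j^2-1}2,
\]
uniformly in $j$. This is a contradiction, because $(j^2-1)/2\ge1.5(j-1)$ and $j-0.9\le1.1(j-1)$. So $j=1$, and by Lemma \ref{lem:tension}(1) the means are unchanged.

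By induction, $X_k$ has mean $z_i$ and oscillation at most $\delta$ on $I_i$ for every $k\ge1$. By Proposition \ref{prop:convergence} its limit is constant on $I_i$, and hence equal to $z_i$. Finally, $L/n=a/\tau=(6+o(1))\tau$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For potential-minimizing equilibria on the line, we have shown that a long horizon forces every sufficiently spread out population to polarize. For myopic players and nondegenerate $C^2$ kernels, we have found the worst-case size of the largest cluster up to a constant factor. We close with the limits of these results and their interpretation.

\subsection{Other equilibria and other dimensions}

Lemma \ref{lem:exchange} uses deviations by coalitions of positive size, and so it relies on our selection of equilibria. We do not know whether Theorem \ref{thm:main} holds for arbitrary sequences of Nash equilibria. The lower bound in Corollary \ref{cor:count}(2) degenerates as $\tau\to0$. It therefore says nothing about the uniform population for a fixed short horizon $t$, or for the continuous time equation. Theorem \ref{thm:sharp}(1) shows that a proof for short horizons would have to use more about the initial measure than the smallness of $Q(m_0)$.

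The estimate \eqref{eq:main} is special to the line. Take $\beta=0$, a radial kernel on $\R^d$, and $m_0$ uniform on $[0,L]^d$. Comparing $m_1$ with a Dirac mass at the center gives $\iint w(y-z)\,dm_k\,dm_k\ge1-dL^2/(12t)$ for all $k\ge1$. For $t=L^3$ and large $L$, almost all players thus gather in one unit ball, although $1/t+tL^{-2d}\to0$ when $d\ge2$. We leave open whether, in higher dimensions, a fixed long horizon polarizes all sufficiently spread out populations.

\subsection{Opinion dynamics}

In this model nobody dislikes anybody, and in each round the population coordinates on the best value of the potential. Polarization occurs because local coalitions form decisively. A party absorbs the undecided players around it, and these are the only players through whom it could have been drawn toward its neighbors. With a short horizon such intermediaries can survive, and Theorem \ref{thm:sharp}(1) shows that they can unite a population of any width. Nor is polarization only a consequence of myopia. For every discount factor below one it occurs once the horizon is long enough and the population is sufficiently spread out.

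\end{document}
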